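# Dynamic Causal Inference with Learned Deconfounders: Sharp Conditions for Root-$N$ Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments with text and video increasingly adjust for a deconfounder learned from the internal representation of a generative model. For dynamic stochastic interventions, Nakamura and Imai (2026) state that the resulting estimator is root-$N$ normal once every nuisance function is learned at rate $o(N^{-1/4})$. We show that no estimator has this guarantee under those rates alone, because a learned deconfounder can leak the treatment. We then determine exactly when the conclusion can be reached. Let $a_s$ and $b_s$ bound the outcome and propensity errors at segment $s$, let $\lambda_s\le a_s$ bound the leak, and suppose that $n\ge 0$ texts can be audited without collecting new outcomes. The minimax rate is
$$N^{-1/2}+\sum_s\big[a_sb_s+\min\{b_s,\lambda_s/\sqrt{1+n}\}\big].$$
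Our estimator is doubly robust, needs neither smoothness nor a separate rate for the deconfounder, and converges uniformly over all positive incremental parameters. At the $o(N^{-1/4})$ rates, order $\sqrt N$ audits are necessary and sufficient, and none are needed when the confounding features are categorical. If audits regenerate text from the design, then $n\gg N$ removes every rate condition. This threshold is also sharp.

## 1 Introduction

When a text or video is randomly assigned, its individual features are not. The feature of interest comes with other features that affect the response, and both evolve from one segment to the next. GenAI-Powered Inference (GPI) learns a summary of those other features, called a deconfounder, from the internal representation of a generative model.

Nakamura and Imai (2026, hereafter NI) develop this approach for sequences. Their main inferential result, Theorem 3, is a functional central limit theorem for the mean outcome $\Psi(\delta)$ under an intervention that multiplies the odds of treatment at segment $s$ by $\delta_s$. It assumes Lipschitz regressions, a compact range of $\delta$, and an $o(N^{-1/4})$ rate for each of five nuisance functions, including the deconfounder. NI remark that double robustness is unavailable in their setting.

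In this paper, we replace these conditions by necessary and sufficient ones. One additional condition is unavoidable. A learned deconfounder is computed from an input that determines the treatment, so its error can depend on the treatment. This *leak* causes first-order bias, and NI's theorem does not hold as stated. We correct the bias through an *audit*, in which a few texts are rewritten or coded so that they no longer carry the treatment. The table compares the two sets of conditions.

| | NI, Theorem 3 | Theorem 1 below |
|---|---|---|
| Outcome and propensity errors | each $o(N^{-1/4})$ | $o(1)$, with $\sum_s a_sb_s=o(N^{-1/2})$ |
| Deconfounder error | $o(N^{-1/4})$ | no separate condition |
| Two auxiliary regressions | each $o(N^{-1/4})$ | no condition |
| Smoothness | Lipschitz | none |
| Range of each $\delta_s$ | compact | $(0,\infty)$ |
| Leak, with $n\ge0$ audits | not controlled separately | $N\max_s\lambda_s^2=o(1+n)$ |

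We prove matching lower bounds that allow adaptively chosen audits, even audits that reveal the true confounding features. We also show that rounding replaces the audit for categorical features, and that sufficiently many regenerations dispense with nuisance rates altogether.

Section 2 gives an example of the leak. Section 3 presents the setup, estimators and lower bounds, and Section 4 discusses limitations. Proofs are in the Appendix.

**Related Literature.** GPI was introduced by Imai and Nakamura (2026) and extended to video by Nakamura et al. (2026). Daoud et al. (2022) and Gui and Veitch (2023) discuss the danger that a text representation encodes the treatment. The closest remedy is that of Neubrander et al. (2026), who mask the treatment throughout a corpus and prove that overlap is preserved. Our blindness condition is a sequential version of their masking condition. We determine how much such information valid inference requires.

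Debiased estimation with learned representations of covariates is studied by Christgau and Hansen (2024), Aradillas Fernandez et al. (2026), and Ran et al. (2026). The last paper shows that representation error is of second order in longitudinal problems. Its encoder sees only the pre-treatment history, which is not the case in GPI.

Our estimators use established tools: longitudinal doubly robust scores (Bang and Robins, 2005; Luedtke et al., 2017; Rotnitzky et al., 2017), incremental interventions (Kennedy, 2019), and inverse binomial sampling (Haldane, 1945; Neu and Bartók, 2013). The audit correction is a difference estimator, as in two-phase sampling and prediction-powered inference (Robins et al., 1994; Angelopoulos et al., 2023; Egami et al., 2023). Battaglia et al. (2024) use small validation samples to correct vanishing measurement error in regression.

Our lower bounds use the structure-agnostic framework of Balakrishnan et al. (2023). For observed confounders, the product lower bound is due to Jin and Syrgkanis (2024). To our knowledge, the leak term and the sharp dependence on the audit budget are new, even for a single segment.

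## 2 Motivating Example: A Deconfounder That Leaks the Treatment

Consider vignettes with two segments. The representation $R_s$ consists of a treatment indicator $W_s$ and irrelevant noise. Let $W_1,W_2$ be independent fair coins, and let the outcome $Y$ be an independent random sign. There is no confounding. The true deconfounder and all outcome regressions are zero, all treatment probabilities are $1/2$, and $\Psi\equiv0$.

Suppose that every nuisance estimate is exact, except that at the first stage
$$\hat f(R_1)=N^{-1/3}(2W_1-1),\qquad \hat m_1(w,f)=f .$$
All of NI's Assumptions 1–8 hold. The solution of their estimating equation is
$$\hat\Psi(\delta)=\frac1N\sum_{i=1}^N Y_i\prod_{s=1}^2\frac{2\delta_s^{W_{is}}}{1+\delta_s}\;-\;N^{-1/3}\,\frac{\delta_1-1}{\delta_1+1}.$$
Hence $\sqrt N(\hat\Psi-\Psi)$ diverges whenever $\delta_1\ne1$.

The gap is in NI's Lemma 2. The remainder identity used there treats the fitted regression as a function of the history preceding $W_s$, and $\hat f(R_s)$ need not be such a function. The example concerns the guarantee under their rate conditions. It makes no claim about a particular trained network.

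Changing the estimator does not solve the problem. In the next result, separability means that the treatment and confounding features have product support, as in NI's Proposition 1. (Read literally, the last clause of their Assumption 5 permits only constant confounding features: take $g'$ to be the identity and define $\tilde g$ freely off the graph of $g_W$. The example above satisfies even that reading.)

**Proposition 1 (Nuisance rates alone are insufficient).** *Fix $\delta$ and a positive sequence $\epsilon_N\to0$. For every estimator based on the representations, outcomes and nuisance estimates, there are a fixed model and a sequence of nuisance estimates such that:*

1. *NI's structural, boundedness, overlap, variance and Lipschitz conditions hold;*
2. *all five nuisance errors are $O(\epsilon_N)$;*
3. *$\hat\Psi(\delta)-\Psi(\delta)$ is not $o_p(\epsilon_N)$.*

The proof is in Appendix S1.1.

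## 3 The Proposed Methodology

We first describe the target and the available information. We then construct the estimators and establish their optimality.

### 3.1 Setup

We observe $N$ independent copies of $O=(S,R_1,\ldots,R_S,Y)$. The number of segments satisfies $1\le S\le T$ for a fixed $T$, and $|Y|\le1$. Bars denote histories. The treatment $W_s\in\{0,1\}$ is a known function of $R_s$.

The variable $U_s$ is an unknown function of $\bar R_s$. It may be the confounding feature of segment $s$, or the collection of stage-$s$ deconfounders in NI. For $h\in\{0,1\}^{s-1}$, put
$$H_s=(S,\bar W_{s-1},\bar U_s),\qquad E_h=\{S\ge s,\ \bar W_{s-1}=h\},\qquad p_h=\mathbb P(W_s=1\mid E_h).$$

**Assumption 1 (Overlap).** There is an $\eta\in(0,1/4]$ such that each $\mathbb P(S=\ell)$ is zero or at least $\eta$. For every $h$ and $w$, the probability $\mathbb P(W_s=w\mid H_s)$ is either almost surely zero on $E_h$ or almost surely at least $\eta$ on $E_h$.

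There are finitely many treatment histories, so for a fixed distribution this follows from NI's bounded relative overlap. Throughout, $C$ denotes a constant depending only on $T$ and $\eta$.

Let $\mathcal Z$ be the set of paths $z=(z_1,\ldots,z_\ell)$ with $\mathbb P(S=\ell,\bar W_\ell=z)>0$. The following quantities depend on $z$, which we usually suppress:
$$I_s=\mathbf 1\{S=\ell,\bar W_s=\bar z_s\},\qquad \pi_s=\mathbb P(W_s=z_s\mid H_s),$$
$$\alpha_s=\frac{I_s}{\pi_1\cdots\pi_s},\qquad d_s=\alpha_{s-1}-\alpha_s .$$
Here $\alpha_0=I_0=\mathbf 1\{S=\ell\}$. Set $m_{\ell+1}=Y$ and, on $\{I_{s-1}=1\}$, define $m_s=\mathbb E[m_{s+1}\mid H_s,W_s=z_s]$.

**Assumption 2 (Deconfounder).** For every $z\in\mathcal Z$ and $s\le\ell$,
$$\mathbb E[I_s(m_{s+1}-m_s)\mid S,\bar R_s]=0 .$$

This is implied by the mean independence in NI's Definition 3, on sending each $\delta_r$ to $0$ or $\infty$ according to $z_r$.

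### 3.2 Causal estimand

For $\delta\in(0,\infty)^T$, the intervention assigns treatment after history $h$ with probability
$$q_\delta(1\mid h)=\frac{\delta_sp_h}{\delta_sp_h+1-p_h}.$$
Write $q_\delta(0\mid h)=1-q_\delta(1\mid h)$ and $Q_\delta(z)=\prod_{s\le\ell}q_\delta(z_s\mid\bar z_{s-1})$. The target is NI's g-formula,
$$\Psi(\delta)=\sum_{z\in\mathcal Z}Q_\delta(z)\,\theta_z,\qquad\theta_z=\mathbb E[I_0m_1]. \tag{1}$$
Under their causal assumptions, it is the counterfactual mean when the $U_s$ are the true confounding features.

Let $\phi_z=\alpha_\ell Y+\sum_{s\le\ell}d_sm_s$. The influence function in NI's Theorem 2 can be written as
$$\psi_\delta=\sum_zQ_\delta(z)(\phi_z-\theta_z)+\sum_{h:\,0<p_h<1}\frac{\partial\Psi(\delta)}{\partial p_h}\,\frac{\mathbf 1_{E_h}(W_{|h|+1}-p_h)}{\mathbb P(E_h)}, \tag{2}$$
where the derivative holds the $\theta_z$ fixed (see Appendix S1.6). Let $\mathbb P_N$ denote the sample mean and $\sigma^2(\delta)=\mathbb E\psi_\delta^2$. We seek the *oracle expansion*
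$$\sup_{\delta\in(0,\infty)^T}\big|\hat\Psi(\delta)-\Psi(\delta)-\mathbb P_N\psi_\delta\big|=o_p(N^{-1/2}). \tag{3}$$

The $\psi_\delta$ are linear combinations of finitely many bounded functions, with coefficients bounded in $\delta$. For a fixed distribution, (3) and the multivariate central limit theorem therefore imply that $\sqrt N(\hat\Psi-\Psi)$ converges in $\ell^\infty((0,\infty)^T)$ to a centered Gaussian process with covariance $\mathbb E[\psi_\delta\psi_{\delta'}]$. Dividing by $\sigma(\delta)$ on any set where it is bounded away from zero gives the conclusion of NI's Theorem 3.

### 3.3 Audits and nuisance estimates

**Definition 1 (Blind audit).** A *query* of a sampled text returns $(R_1^*,\ldots,R_S^*)$, freshly drawn from a distribution that depends only on that observation. The audit is *blind* if
$$R_s^*\perp\!\!\!\perp W_s\mid H_s\quad\text{for each }s .$$
Two special cases are:

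- *annotation*, in which $R_s^*=H_s$;
- *regeneration*, in which the $R_s^*$ are conditionally independent draws from the laws of $\bar R_s$ given $H_s$.

For example, a coder might restate a passage without the treatment feature or any wording that signals it beyond $H_s$. A blind audit need not reveal $U_s$, and it collects no new outcomes. We write $n$ for the number of queries.

For each $z$ and $s$, the analyst has estimates $\hat\pi_s\in[\eta,1]$ and $\hat m_s\in[-1,1]$. They may be arbitrary functions of $(S,\bar R_s)$, and in particular may pass through a learned deconfounder. Applying the fitted regression to an audit response gives $\hat m_s^*\in[-1,1]$, a known function of $(S,\bar W_{s-1},R_s^*)$. Write $\|X\|_s=(\mathbb E[I_{s-1}X^2])^{1/2}$.

**Assumption 3 (Accuracy).** The audit is blind and, for all $z\in\mathcal Z$ and $s\le\ell$,
$$\|\hat m_s-m_s\|_s\le a_s,\qquad\|\hat\pi_s-\pi_s\|_s\le b_s,\qquad\|\hat m_s-\hat m_s^*\|_s\le\lambda_s .$$
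Here $0\le b_s\le1$ and $0\le\lambda_s\le a_s\le1$, and both $a_s$ and $\lambda_s$ are nonincreasing in $s$.

Monotonicity reflects the accumulation of error in a backward recursion, and can be arranged by enlarging the bounds. We call $\lambda_s$ the leak.

When $n=0$, the audit only serves to define the leak and need not be available. We may then take $\hat m_s^*=m_s$, so $\lambda_s=a_s$ is always admissible. If $\hat m_s\perp\!\!\!\perp W_s\mid H_s$ for all $s$, we may take $\lambda_s=0$. Under regeneration, $\hat m_s(S,R_s^*)$ is exactly as accurate as $\hat m_s$, so the leak is at most twice the regression error.

We treat the estimates as fixed functions. Expansion (3) extends to cross-fitting by conditioning on the training folds, dividing the queries evenly, and averaging over a fixed number of folds.

Path-specific regressions ask for no more accuracy than NI's do, provided that their rate condition holds for both values of the current treatment, as their proof requires. Their regression at $\delta$ is a weighted average of ours over the continuations of a path. The weight vector is analytic in $\delta$ and has every unit vector as a limit. Finitely many values of $\delta$ in any open set therefore give an invertible linear system, whose coefficients depend only on the $p_h$ and can be estimated at rate $N^{-1/2}$.

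### 3.4 Estimation and Inference

The estimator has three steps.

1. For each observed path, form $\hat\alpha_s$ and $\hat d_s$ from the $\hat\pi_s$, and let $\hat\phi_z=\hat\alpha_\ell Y+\sum_s\hat d_s\hat m_s$.
2. Query each of the first $n\le N$ texts once, and set
$$\hat\theta_z=\mathbb P_N\hat\phi_z+\mathbb P_nD_z,\qquad D_z=\sum_{s\le\ell}\hat d_s(\hat m_s^*-\hat m_s).$$
The second mean is omitted when $n=0$.
3. Compute $\hat Q_\delta$ from the empirical frequencies $\hat p_h$, with $\hat Q_\delta(z)=0$ for unobserved paths. Report $\hat\Psi(\delta)=\sum_z\hat Q_\delta(z)\hat\theta_z$.

A small audit suffices because $D_z$ is itself only of size $\lambda_1$. The propensity estimates need no correction.

**Theorem 1 (Asymptotic normality).** *Under Assumptions 1–3, for $0\le n\le N$,*
$$\mathbb E\sup_\delta\big|\hat\Psi(\delta)-\Psi(\delta)-\mathbb P_N\psi_\delta\big|\le C\Big\{\sum_sa_sb_s+\frac{\lambda_1}{\sqrt{1+n}}+\frac{a_1+\sum_sb_s}{\sqrt N}+\frac1N\Big\}. \tag{4}$$
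*Suppose further that $a_1+\sum_sb_s\to0$ and $\sqrt N\sum_sa_sb_s\to0$.*

*(a) If $N\lambda_1^2/(1+n)\to0$, then the oracle expansion (3) holds.*

*(b) Fix the distribution and a $\delta$ with $\sigma(\delta)>0$. If $n/\sqrt N\to\infty$, then, with no further condition on the leak,*
$$\frac{\hat\Psi(\delta)-\Psi(\delta)}{(\hat\sigma^2/N+\hat\sigma_D^2/n)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$
*Here $\hat\sigma^2$ is the sample variance of the plug-in version of (2), and $\hat\sigma_D^2$ is that of $\sum_z\hat Q_\delta(z)D_z$ among the audited texts.*

The proof is in Appendix S1.2. At NI's rates, part (a) applies with $n=\lceil\sqrt N\rceil$. For categorical confounding features, their rates suffice with no audit at all, once the predictions are rounded.

To round, partition $\mathbb R$ into intervals of length $\kappa_N>0$ with a uniformly random offset, and split the sample in half. For each $(z,s)$, replace a prediction $\hat m_s$ by the first prediction in the same interval among units of the other half with $I_{s-1}=1$. If there is none, use a fixed point of that interval in $[-1,1]$.

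**Proposition 2 (Categorical confounding features).** *Fix a distribution satisfying Assumptions 1–2 under which each $U_s$ takes finitely many values, whose number and locations are unknown. Suppose that Assumption 3 holds with*
$$N^{1/4}a_1\le\kappa_N\to0,\qquad\sum_sb_s\to0,\qquad\sqrt N\sum_sa_sb_s\to0 .$$
*Then the estimator with rounded predictions and $n=0$ satisfies (3).*

The proof is in Appendix S1.3.

Regeneration allows us to remove the product condition as well. Query a text once to obtain the $\hat m_s^*$, and then keep querying it. Let $L_s$ be the number of further queries until the treatment at position $s$ of $R_s^*$ has agreed with $W_s$ exactly $k$ times. Then $L_s/k$ is unbiased for the inverse probability of the observed treatment. Define
$$\check\alpha_s=I_s\prod_{r\le s}\frac{L_r}{k},\qquad\check\phi_z=\check\alpha_\ell Y+\sum_{s\le\ell}(\check\alpha_{s-1}-\check\alpha_s)\hat m_s^* .$$
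Put $B=\lfloor\eta n/(4T)\rfloor$, $N'=\min(N,B)$ and $k=\lfloor B/N'\rfloor$. Let
$$\check\Psi(\delta)=\sum_z\hat Q_\delta(z)\,\mathbb P_{N'}\check\phi_z,$$
and return zero if $B=0$ or if the $n$ queries run out.

**Theorem 2 (Inference without nuisance rates).** *Under Assumptions 1–3 with regeneration,*
$$\mathbb E\sup_\delta|\check\Psi(\delta)-\Psi(\delta)|\le C\{N^{-1/2}+(1+n)^{-1/2}\}.$$
*If $n\ge4TN/\eta$, then*
$$\mathbb E\sup_\delta\big|\check\Psi(\delta)-\Psi(\delta)-\mathbb P_N\psi_\delta\big|\le C\{a_1N^{-1/2}+n^{-1/2}+N^{-1}\}.$$
*In particular, (3) holds if $n/N\to\infty$ and $a_1\to0$ at any rate. No propensity model is used.*

The proof is in Appendix S1.4.

### 3.5 Minimax optimality

An *instance* consists of a distribution, feature maps, an audit and nuisance estimates satisfying Assumptions 1–3 with given $(\eta,a,b,\lambda)$. A *procedure* knows these constants and sees the sample and the nuisance estimates. It may make up to $n$ queries, adaptively and with repetition. Define
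$$\rho=\sum_{s=1}^T\Big[a_sb_s+\min\Big\{b_s,\frac{\lambda_s}{\sqrt{1+n}}\Big\}\Big].$$

**Theorem 3 (Minimax rate).** *For each fixed $\delta$ and all $N\ge1$ and $n\ge0$,*
$$\inf_{\text{procedures}}\ \sup_{\text{instances}}\mathbb E|\hat\Psi(\delta)-\Psi(\delta)|\asymp
\begin{cases}N^{-1/2}+\rho&\text{for blind audits},\\ N^{-1/2}+\rho&\text{for annotation},\\ N^{-1/2}+\min\{\rho,(1+n)^{-1/2}\}&\text{for regeneration}.\end{cases}$$
*The constants depend only on $T$, $\eta$ and $\delta$. The upper bounds also hold for the supremum of the error over $\delta$.*

**Corollary 1 (Necessary and sufficient conditions).** *Suppose that $a_1+\sum_sb_s\to0$ and $b_1\ge N^{-1/2}$, and let*
$$\Delta_N=\sqrt N\Big(\sum_sa_sb_s+\frac{\lambda_1}{\sqrt{1+n}}\Big).$$
*For blind audits or annotation, some procedure satisfies (3) uniformly over instances if and only if $\Delta_N\to0$. For regeneration, this holds if and only if $\min\{\Delta_N,N/(1+n)\}\to0$.*

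Both proofs are in Appendix S1.5. For example, if $a_s=b_s=\lambda_s=N^{-\gamma}$, the required budget is as follows.

| Nuisance rate | Blind audit or annotation | Regeneration |
|---|---|---|
| $1/4<\gamma\le1/2$ | $n\gg N^{1-2\gamma}$ | $n\gg N^{1-2\gamma}$ |
| $0<\gamma\le1/4$ | no budget suffices | $n\gg N$ |

NI's errors have the form $r_NN^{-1/4}$ with $r_N\to0$. A budget of $\lceil\sqrt N\rceil$ works for every such sequence. No budget $n=o(\sqrt N)$ does, as the choice $r_N^2=(1+n)/\sqrt N$ shows. The instances behind this lower bound have uniformly Lipschitz regressions and a deconfounder error of the same order, so NI's smoothness conditions do not reduce the budget.

## 4 Conclusion

We have characterized when dynamic causal inference with a learned deconfounder can reproduce the estimator that knows the confounding features. Outcome and propensity errors matter through their product. The leak matters at first order, and $n$ audits divide it by $\sqrt{1+n}$.

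The results have several limitations. Blindness is a substantive assumption about the auditor, and regeneration is considerably stronger. The lower bounds concern procedures that know only the accuracy of the nuisance estimates, so additional structure can help, as Proposition 2 illustrates. We keep the maximum number of segments fixed, and we have not assessed finite-sample performance.

# Appendix

## S1 Theoretical Proofs

Lemmas 1–3 are stated and proved in Section S1.6.

### S1.1 Proof of Proposition 1

Take two segments with independent fair treatments, and let $R_1=W_1$. Let $A\in\mathbb R/2\pi\mathbb Z$ be an independent angle with density proportional to $G(x)=1+\frac12\cos x$, so that $\mathbb E\sin A=0$ and $\mathbb E\cos A=1/4$. Let $R_2=(W_2,A)$, and let $Y\in\{-1,1\}$ have conditional mean $\frac12W_2\sin A$.

For $\tau\in[0,1)$, let the text decoded from $R_2$ have confounding feature $U_2=A-\tau W_2$, viewed as a point on the unit circle. The observed law does not depend on $\tau$, and $(W_2,U_2)$ has product support. The propensity score $e$ and the treated regression $\mu$ satisfy
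$$e(u)=\frac{G(u+\tau)}{G(u)+G(u+\tau)},\qquad\big|e(u)-\tfrac12\big|\le\frac\tau4,\qquad\mu(u)=\tfrac12\sin(u+\tau),\qquad\mathbb E\mu(U_2)=\frac{\sin\tau}{16}. \tag{S1}$$
Thus $\Psi(\delta)=\delta_2\sin\tau/\{16(1+\delta_2)\}$, whose derivative in $\tau$ is at least some $c>0$.

All nuisance functions, including the map $R_2\mapsto U_2$, are Lipschitz in $\tau$ and in their arguments. Also $\sigma^2(\delta)\ge3/4$, because the conditional variance of $Y$ is at least $3/4$ and its weight in (2) has mean one.

Let $K=\lceil1/\epsilon_N\rceil$. As estimates, supply the true nuisance functions for the parameter $\tau_N=\lfloor K\tau\rfloor/K$. Their errors are $O(\epsilon_N)$.

Now draw $\tau$ uniformly. Given the data and the estimates, $\tau$ is uniform on an interval of length $1/K$. Hence
$$\mathbb P\{|\hat\Psi(\delta)-\Psi(\delta)|\le c/(4K)\}\le1/2 .$$
If the error were $o_p(\epsilon_N)$ for every fixed $\tau$, this probability would tend to one by dominated convergence. ∎

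### S1.2 Proof of Theorem 1

Fix $z$, and use the notation $\hat\phi(g)$ of Lemma 1. Since $\hat\phi_z+D_z=\hat\phi(\hat m^*)$, for $n\ge1$ we have
$$\hat\theta_z-\mathbb P_N\phi_z=(\mathbb P_N-\mathbb E)(\hat\phi_z-\phi_z)+(\mathbb P_n-\mathbb E)D_z+\{\mathbb E\hat\phi(\hat m^*)-\theta_z\}. \tag{S2}$$
For $n=0$, the middle term is replaced by $-\mathbb ED_z$.

By Lemma 1(i), the first term has $L_2$ norm at most $C(a_1+\sum_sb_s)/\sqrt N$. Since $\|D_z\|_2\le C\lambda_1$, the middle term has $L_2$ norm at most $C\lambda_1/\sqrt{1+n}$ in both cases.

For the last term, $\|\hat m_s^*-m_s\|_s\le a_s+\lambda_s\le2a_s$. Blindness, Lemma 1(ii) and monotonicity give
$$|\mathbb E\hat\phi(\hat m^*)-\theta_z|\le C\sum_{r\le s}b_ra_s\le C\sum_ra_rb_r .$$
Because $0\le\hat Q_\delta\le1$, Lemma 2 now yields (4), and hence part (a).

For part (b), let $D=\sum_zQ_\delta(z)D_z$, with variance $\sigma_D^2$. By (S2), Lemma 2 and $\hat Q_\delta-Q_\delta=O_p(N^{-1/2})$,
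$$\hat\Psi(\delta)-\Psi(\delta)=\mathbb P_N\psi_\delta+(\mathbb P_n-\mathbb E)D+o_p(N^{-1/2}).$$
The leading part is a sum of $N$ independent centered terms, each bounded by $C/n$. Its variance is $v^2+2\operatorname{Cov}(\psi_\delta,D)/N$, where $v^2=\sigma^2(\delta)/N+\sigma_D^2/n$. The covariance is $O(\lambda_1)=o(1)$, so this variance is $v^2\{1+o(1)\}$. Since $1/n=o(N^{-1/2})=o(v)$, Lindeberg's condition holds.

Lemma 1(i) and the consistency of $\hat\theta_z$ and the empirical frequencies give $\hat\sigma^2\to\sigma^2(\delta)$ in probability. Because the $D_z$ are bounded,
$$\hat\sigma_D^2-\sigma_D^2=O_p(\sigma_D/\sqrt n+N^{-1/2})=O_p(v).$$
Thus $(\hat\sigma_D^2-\sigma_D^2)/n=o_p(v^2)$, and Slutsky's theorem finishes the proof. ∎

### S1.3 Proof of Proposition 2

Fix $(z,s)$ and one half of the sample. Let $c(\cdot)$ be the rounding map built from the other half. Let $v_1,\ldots,v_J$ be the values taken with positive probability by $m_s$ on $\{I_{s-1}=1\}$. Write $\gamma\kappa_N$ for their least distance to an interval endpoint. The random offset gives $1/\gamma=O_p(1)$.

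In the other half, all the $v_j$ appear among the first $O_p(1)$ units with $I_{s-1}=1$. The largest prediction error among these units is $O_p(a_s)$. This is $o_p(\gamma\kappa_N)$, because $a_s/\kappa_N\le N^{-1/4}$. With probability tending to one, each of these predictions lies in the interval of its true value, and distinct $v_j$ lie in distinct intervals. Hence
$$\max_j|c(v_j)-v_j|=O_p(a_s).$$

Condition on the other half and the offset. Then $g_s=c(m_s)$ is a function of $H_s$, and $\|g_s-m_s\|_s=O_p(a_s)$. Moreover, $c(\hat m_s)\ne g_s$ only if $|\hat m_s-m_s|\ge\gamma\kappa_N$. In that case
$$|c(\hat m_s)-g_s|\le|\hat m_s-m_s|+2\kappa_N\le(1+2/\gamma)|\hat m_s-m_s| .$$
It follows that $\|c(\hat m_s)-m_s\|_s=O_p(a_s)$ and
$$\mathbb E\big[I_{s-1}|c(\hat m_s)-g_s|\big]\le\frac{(1+2/\gamma)a_s^2}{\gamma\kappa_N}=O_p(\kappa_NN^{-1/2}).$$

Apply Lemma 1(ii) to $g$, and use the last display to pass from $g$ to the rounded predictions. The conditional bias of the rounded score is
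$$O_p\Big(\sum_sa_sb_s+\kappa_NN^{-1/2}\Big)=o_p(N^{-1/2}).$$
By Lemma 1(i), the centered sample mean of its difference from $\phi_z$ is also $o_p(N^{-1/2})$. Averaging the halves and applying Lemma 2 proves (3). ∎

### S1.4 Proof of Theorem 2

If $B=0$, then $n\le C$ and the claim is trivial. Otherwise, first ignore the budget.

Given $O$, the $L_s$ are independent negative binomial variables, and they are independent of $\hat m^*$. They satisfy
$$\mathbb E[L_s/k\mid O]=1/\pi_s\ \text{ on }\{I_s=1\},\qquad\operatorname{Var}(L_s/k\mid O)\le1/(k\eta^2).$$
Hence $\mathbb E[\check\alpha_s\mid O,\hat m^*]=\alpha_s$ and $\|\check\alpha_s-\alpha_s\|_2\le Ck^{-1/2}$. Lemma 1, applied with the true propensity scores, gives
$$\mathbb E\check\phi_z=\theta_z,\qquad\|\check\phi_z-\phi_z\|_2\le C(k^{-1/2}+a_1).$$

Thus $\mathbb E|\mathbb P_{N'}\check\phi_z-\theta_z|\le C/\sqrt{N'}$. If $n\ge4TN/\eta$, then $N'=N$ and $kN\ge n/C$, so
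$$\mathbb E|\mathbb P_N(\check\phi_z-\phi_z)|\le C(n^{-1/2}+a_1N^{-1/2}).$$
Lemma 2 gives both bounds for the estimator without a budget.

Each text uses $1+\max_sL_s$ queries. This number has mean at most $2Tk/\eta$ and variance at most $Ck^2$. The total therefore has mean at most $n/2$. Since $n\ge kN'$, Chebyshev's inequality shows that the total exceeds $n$ with probability at most $C/N'$. On that event the estimator is zero, while $\Psi$ and $\mathbb P_N\psi_\delta$ are uniformly bounded. This adds at most $C/N'$ to each bound. ∎

### S1.5 Proofs of Theorem 3 and Corollary 1

**Upper bounds.** Let $j$ be the first index with $b_j>\lambda_j/\sqrt{1+n}$. If there is none, set $j=T+1$ and $\lambda_{T+1}=0$. Use the estimator of Theorem 1 with $\min(n,N)$ queries, after setting $\hat m_s=\hat m_s^*=0$ for $s<j$.

In (S2), the first term is $O(N^{-1/2})$ in $L_2$, and now $\|D_z\|_2\le C\lambda_j$. Lemma 1(ii) bounds the last term by $C(\sum_{s<j}b_s+\sum_sa_sb_s)$. By Lemma 2, the risk is at most
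$$C\Big\{N^{-1/2}+\sum_{s<j}b_s+\frac{\lambda_j}{\sqrt{1+n}}+\sum_sa_sb_s\Big\}\le C(N^{-1/2}+\rho).$$
For regeneration, use this estimator or that of Theorem 2, whichever has the smaller bound.

**A common construction for the lower bounds.** Fix a position $s$. Consider variables $(W,X,U,Y)$, where $W$ is a fair coin, $U$ takes finitely many values, $Y\in\{-1,1\}$, and
$$\mathbb E[Y\mid W,X,U]=W\mu(U),\qquad e(U)=\mathbb P(W=1\mid U)\in[1/4,3/4].$$
Attach a code $J$ with $U=f(J)$, as in Lemma 3.

Let $S=T$, $W_s=W$, $R_s=(W,X,J)$ and $U_s=U$. All other treatments are independent fair coins. If $s<T$, let $R_{s+1}=(W_{s+1},Y)$ and $U_{s+1}=Y$. At the remaining positions, let $R_r=W_r$ and $U_r=0$.

Assumptions 1–2 hold, and every $p_h$ equals $1/2$. With $\vartheta=\mathbb E\mu(U)$,
$$m_r=\begin{cases}z_s\vartheta,&r<s,\\ z_s\mu(U),&r=s,\\ Y,&r>s,\end{cases}\qquad\Psi(\delta)=\frac{\delta_s}{1+\delta_s}\,\vartheta .$$
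Supply $\hat\pi_r=1/2$ for all $r$. Set $\hat m_r=\hat m_r^*=0$ for $r<s$, and $\hat m_r=\hat m_r^*=Y$ for $r>s$. By monotonicity, Assumption 3 holds at every $r\ne s$ provided that $|\vartheta|\le a_s$.

We will give pairs of hypotheses that share the nuisance estimates and the law of $(W,X,Y)$. Suppose that, with the codes omitted, the transcripts of any procedure have Kullback–Leibler (KL) divergence at most $1/8$. Pinsker's inequality bounds their total variation by $1/4$. By Lemma 3, with enough codes, the full transcripts averaged over $f$ have total variation at most $1/3$. The two-point argument then gives an instance on which, with probability at least $1/3$, the error is at least half the gap between the two values of $\Psi(\delta)$.

**The leak term.** Let $t=\min\{b_s,\lambda_s/\sqrt{1+n}\}$, and assume $t>0$. Put
$$M=\lceil16\pi\sqrt T/t\rceil,\qquad\tau_1=2\pi/M,\qquad\zeta=\lambda_s/2 .$$
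Then $t/(9\sqrt T)\le\tau_1\le t/(8\sqrt T)$.

Let $A$ take values in the $M$ multiples of $\tau_1$ on the circle, with probabilities proportional to $G(x)=1+\frac12\cos x$. Let $A$, the fair coin $W$ and a standard normal $\xi$ be independent. Set
$$X=A+\zeta\xi\pmod{2\pi},\qquad\mathbb E[Y\mid W,A,\xi]=\tfrac12W\sin A,\qquad U=A-\tau W .$$
The hypotheses are $\tau=0$ and $\tau=\tau_1$. Since $M\ge3$, the formulas in (S1) remain valid. Thus $|e-1/2|\le b_s$, $|\vartheta|\le a_s$, and the gap in $\vartheta$ is $\sin(\tau_1)/16\ge t/C$.

Supply $\hat m_s=\frac12z_s\sin X$. Its error is at most $(\zeta+\tau_1)/2\le\lambda_s/2$. Under regeneration, apply the same function to the regenerated $X$. Under annotation, use $\hat m_s^*=\frac12z_s\sin U$. In both cases the leak is at most $\lambda_s$.

To bound the information, allow every query to return both $U$ and a regeneration. Given $(W,X,Y)$, the mass function of $A$ is
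$$\nu(x)\propto G(x)\,\varphi_\zeta(X-x)\,\big(1+\tfrac12WY\sin x\big),$$
where $\varphi_\zeta$ is the wrapped normal density.

The function $\varphi_\zeta(x)e^{x^2/(2\zeta^2)}$ is a sum of exponentials of affine functions, and hence is log-convex. Each of the other two factors of $\nu$ has second logarithmic derivative at least $-1/3$. The smooth periodic extension of $\nu$ therefore satisfies $-(\log\nu)''\le\zeta^{-2}+2/3$. Consequently,
$$\begin{aligned}&\mathrm{KL}\{\nu\,\|\,\nu(\cdot+\tau_1)\}+\mathrm{KL}\{\nu\,\|\,\nu(\cdot-\tau_1)\}\\&\quad=\sum_x\nu(x)\{2\log\nu(x)-\log\nu(x+\tau_1)-\log\nu(x-\tau_1)\}\le\tau_1^2(\zeta^{-2}+2/3).\end{aligned}$$
Both divergences are nonnegative. The conditional law of $U$ is $\nu(\cdot+\tau W)$, so the display bounds the KL cost of revealing $U$ when a text is first queried.

Given $U$, the regenerated treatment at position $s$ costs at most $4\{e(U)-1/2\}^2\le\tau_1^2/4$. There are at most $T$ regenerated copies of $X$. Each has the form $U+\tau w+\zeta\xi'$, where $w$ is its accompanying treatment, and costs at most $\tau_1^2/(2\zeta^2)$. The other components have the same conditional law under both hypotheses.

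One query therefore costs at most $7T\tau_1^2/\lambda_s^2$, whatever the previous transcript. By the chain rule, the total is at most $7Tn\tau_1^2/\lambda_s^2\le7/64$. This proves a lower bound of order $\min\{b_s,\lambda_s/\sqrt{1+n}\}$ for all three audit classes.

In these instances $e$ and $\mu$ are uniformly Lipschitz, and the estimated deconfounder $X$ is within $\lambda_s$ of $U$ in $L_2$.

**The product term.** Assume $a_sb_s>0$. Let $X=0$, let $U$ be a fair sign, and put $\beta=b_s/2$. Set
$$e(U)=\frac{1+\beta U}2,\qquad\mu(U)=t(U-\beta),\qquad\hat m_s=\hat m_s^*=0 .$$
The hypotheses are $t=0$ and $t=t_1$, where $t_1\le a_s/4$. Assumption 3 holds, and $\vartheta=-t\beta$. Since $\mathbb E[U\mid W=1]=\beta$, the pair $(W,Y)$ is uniform under both hypotheses.

For annotation, define the confounding feature to be the code $J$ itself, in place of $U$. This changes none of $\pi_r$, $m_r$ or $\Psi$. An annotation is then a known function of the data, so the KL divergence with codes omitted is zero. Taking $t_1=a_s/4$ gives a gap of $a_sb_s/8$ in $\vartheta$. This also covers blind audits, since annotation is blind.

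For regeneration, keep $U_s=U$. The only informative part of a response is the regenerated treatment at position $s$. Given $(W,Y)$, the posterior log odds of $U=1$ under the two hypotheses differ by at most
$$\left|\log\frac{1+Yt_1(1-\beta)}{1-Yt_1(1+\beta)}\right|\le4t_1 .$$
Each response adds the same log likelihood ratio under both hypotheses, and the posterior factorizes across texts. The two posterior probabilities of $U=1$ therefore always differ by at most $t_1$.

The predictive probabilities for the next regenerated treatment lie in $[1/4,3/4]$ and differ by at most $\beta t_1$. Each query thus costs at most $6\beta^2t_1^2$ in KL divergence. Choose
$$t_1=\min\Big\{\frac{a_s}4,\frac1{8\beta\sqrt{1+n}}\Big\}.$$
The total cost is at most $6/64$, and the gap in $\vartheta$ is $\frac18\min\{a_sb_s,(1+n)^{-1/2}\}$.

**The sampling term.** Let $S=T$, and let all treatments be fair coins, independent of each other and of a sign $Y$. Take $R_1=(W_1,Y)$ and $U_1=Y$, with no other confounding features. Then every $m_s$ equals $Y$, all nuisance estimates can be exact, and $\Psi(\delta)=\mathbb EY$. Queries add no information. The hypotheses $\mathbb EY=0$ and $\mathbb EY=1/(4\sqrt N)$ have KL divergence at most $1/16$, which gives a lower bound of order $N^{-1/2}$.

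The largest of these $2T+1$ lower bounds is at least their average. This proves Theorem 3.

**Proof of Corollary 1.** Sufficiency follows from (4), with $\min(n,N)$ queries, and from Theorem 2.

If the stated condition fails, then along a subsequence either a product construction or the leak construction at $s=1$ has gap at least $cN^{-1/2}$. The latter case uses $b_1\ge N^{-1/2}$.

For that construction, let $\psi^0=\sum_zQ_\delta(z)\hat\phi_z$, with all $p_h=1/2$. This is a known function of the data that ignores the code, and its law is the same under both hypotheses. Lemma 1(i) and $|\theta_z|\le a_1$ give
$$\|\psi_\delta-\psi^0\|_2\le C\Big(a_1+\sum_sb_s\Big)\to0 .$$
Hence $\mathbb P_N\psi_\delta-(\mathbb P_N-\mathbb E)\psi^0=o_p(N^{-1/2})$ uniformly over these instances.

If $\hat\Psi$ satisfied (3) uniformly, the estimator $\hat\Psi(\delta)-(\mathbb P_N-\mathbb E)\psi^0$ would have error $o_p(N^{-1/2})$ uniformly over them. This contradicts the two-point bound. ∎

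### S1.6 Lemmas for the main results

**Lemma 1.** *Fix $z\in\mathcal Z$. For any random variables $g_1,\ldots,g_\ell\in[-1,1]$, let $\hat\phi(g)=\hat\alpha_\ell Y+\sum_s\hat d_sg_s$. Under Assumptions 1–3, $\mathbb E\phi_z=\theta_z$, and:*

*(i) $\|\hat\phi(g)-\phi_z\|_2\le C\sum_s(b_s+\|g_s-m_s\|_s)$;*

*(ii) if $g_s\perp\!\!\!\perp W_s\mid H_s$ for every $s$, then*
$$|\mathbb E\hat\phi(g)-\theta_z|\le C\sum_{r\le s}b_r\|g_s-m_s\|_s .$$

*Proof.* All denominators are at least $\eta$, so
$$|\hat\alpha_s-\alpha_s|\le CI_s\sum_{r\le s}|\hat\pi_r-\pi_r| .$$
Thus $\|\hat d_s-d_s\|_2\le C\sum_{r\le s}b_r$. Both $d_s$ and $\hat d_s$ are bounded and vanish when $I_{s-1}=0$. This proves (i).

Summation by parts gives
$$\hat\phi(m)=I_0m_1+\sum_s\hat\alpha_s(m_{s+1}-m_s).$$
Each $\hat\alpha_s$ is $I_s$ times a function of $(S,\bar R_s)$. Assumption 2 therefore gives $\mathbb E\hat\phi(m)=\theta_z$, and likewise $\mathbb E\phi_z=\theta_z$. Hence
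$$\mathbb E\hat\phi(g)-\theta_z=\sum_s\mathbb E[d_s(g_s-m_s)]+\sum_s\mathbb E[(\hat d_s-d_s)(g_s-m_s)].$$
The variable $d_s$ is a function of $(H_s,W_s)$ with $\mathbb E[d_s\mid H_s]=0$. Under the condition in (ii), the first sum vanishes. The Cauchy–Schwarz inequality bounds the second. ∎

**Lemma 2.** *Under Assumptions 1–2, for any estimators $\hat\theta_z$,*
$$\sum_z\hat Q_\delta(z)\hat\theta_z-\Psi(\delta)-\mathbb P_N\psi_\delta=\sum_z\hat Q_\delta(z)(\hat\theta_z-\mathbb P_N\phi_z)+\mathrm{Rem}(\delta),$$
*where $\mathbb E\sup_{\delta\in(0,\infty)^T}|\mathrm{Rem}(\delta)|\le C/N$.*

*Proof.* The remainder equals $\sum_z\hat Q_\delta(z)\mathbb P_N\phi_z-\Psi(\delta)-\mathbb P_N\psi_\delta$, and is bounded by $C$. Assumption 1 gives probability at least $\eta^{T+1}$ to every path in $\mathcal Z$ and to every non-null $E_h$.

Let $V$ be the bounded vector with entries $\phi_z$, $\mathbf 1_{E_h}$ and $W_{|h|+1}\mathbf 1_{E_h}$. Outside an event of probability $C/N$, all paths in $\mathcal Z$ are observed and $\mathbb P_NV$ lies in a small fixed neighborhood of $\mathbb EV$.

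If $p_h\in\{0,1\}$, then $\hat p_h=p_h$. Otherwise $p_h\in[\eta,1-\eta]$, and
$$q_\delta(1\mid h)=\operatorname{expit}(\log\delta_s+\operatorname{logit}p_h).$$
The first two derivatives of this expression in $p_h$ are bounded on $[\eta/2,1-\eta/2]$, uniformly over all $\delta_s>0$.

On that neighborhood, $\sum_z\hat Q_\delta(z)\mathbb P_N\phi_z$ is therefore a function of $\mathbb P_NV$ with uniformly bounded second derivatives. Its first-order Taylor expansion is $\Psi(\delta)+\mathbb P_N\psi_\delta$. The Taylor remainder is at most $C\|\mathbb P_NV-\mathbb EV\|^2$, whose mean is at most $C/N$. ∎

To match (2) with NI's formula, let $\omega_r$, $m_s(\cdot;\delta)$ and $\tilde m_s$ be their weights and regressions. Summing over the continuations of a path gives
$$\sum_zQ_\delta(z)\,d_sm_s=\Big(\prod_{r<s}\omega_r\Big)\Big\{\sum_wq_\delta(w\mid\bar W_{s-1})\,m_s(w;\delta)-\omega_s\,m_s(W_s;\delta)\Big\}$$
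on $\{S\ge s\}$, and $\sum_zQ_\delta(z)\alpha_\ell=\prod_{r\le S}\omega_r$. Since $\mathbb E[\alpha_{s-1}m_s]=\theta_z$, differentiating (1) gives
$$\frac{\partial\Psi(\delta)}{\partial p_h}=\mathbb P(E_h)\,\frac{\delta_s\{\tilde m_s(h,1)-\tilde m_s(h,0)\}}{(\delta_sp_h+1-p_h)^2}.$$
These are the three components of their influence function.

**Lemma 3.** *Let $U$ take $M$ values. Draw $f$ uniformly from the maps of $\{1,\ldots,KM\}$ onto these values whose fibers all have size $K$. Attach to each original or regenerated segment with feature $U$ a code drawn independently and uniformly from $f^{-1}(U)$. Consider a procedure that sees at most $L\le K$ codes. Its transcript, averaged over $f$, is within total variation $L^2/K$ of one in which the codes form a uniformly random sequence of distinct elements, independent of the latent variables and of all other randomness.*

*Proof.* Couple the experiment with one that samples from each fiber without replacement. At each draw, the chance of a repeated code is at most $L/K$. The two experiments therefore differ with probability at most $L^2/K$.

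In the second experiment, condition on the latent variables and on everything generated so far. The conditional law of $f$ is invariant under permutations of the unused codes. The next code is thus uniform on the unused codes, whichever fiber is sampled. ∎

In Section S1.5 we take $L=N+Tn$ and $K\ge24L^2$. The codes then act as external randomization, up to an error of $1/24$ under each hypothesis.
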